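\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BAS}{\mathrm{BAS}}
\newcommand{\BRAS}{\mathrm{BRAS}}
\newcommand{\BMS}{\mathrm{BMS}}
\newcommand{\BRMS}{\mathrm{BRMS}}
\newcommand{\GLT}{\sim_{\mathrm{GLT}}}

\title{Block Schwarz preconditioners can preserve the GLT symbol\\
and still need a linear number of Krylov iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rifqui, Ratnani and Serra-Capizzano showed that block Schwarz preconditioners, except the additive one with overlap, preserve the symbol of a generalized locally Toeplitz (GLT) sequence. We study how much this can imply about Krylov convergence. For every $a>0$ we give an explicit smooth symbol $f\ge0$, with a single zero, for which the preconditioned Toeplitz matrix of order $n$ has $\Theta(m)$ outlying eigenvalues, where $m=n^{a/(a+1)}$. The other eigenvalues cluster faster than any power of $1/n$. Nevertheless, the worst-case number of iterations in exact arithmetic is $\Theta(n)$ when $a>1$, and lies between $c\,m^2/\log^3n$ and $C\,m^2/\log^2n$ when $a\le1$. The lower bound holds in every norm and for all large $n$. These results cover block Jacobi and additive Schwarz with any fixed number $\nu\ge2$ of subdomains, and the Gauss--Seidel, multiplicative and restricted methods with two subdomains. The subdomains have comparable sizes, and the overlap may range from zero to a small fixed fraction of these sizes. Conversely, if $f\ge0$ and $\log f$ are integrable, then conjugate gradients with additive Schwarz needs only $o(n)$ iterations. Our examples show that $\log f\in L^1$ cannot be weakened to $\log f\in L^p$ for any $p<1$.
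\end{abstract}

\section{Introduction}

Schwarz methods approximate the inverse of a large matrix $A_n$ by combining the inverses of a few principal submatrices. They are mostly used as preconditioners $P_n$ for the conjugate gradient method (PCG) or for GMRES \cite{TW}. Their quality is then measured by the growth of the iteration count along a matrix-sequence $\{A_n\}_n$.

The theory of GLT sequences \cite{GS} has recently been applied to this question. Suppose that $\{A_n\}_n\GLT\kappa$, with $\kappa$ invertible almost everywhere, and that the number of subdomains is fixed. Garoni and Serra-Capizzano \cite{GLH} proved that $\{P_n\}_n\GLT\kappa$ for block Jacobi and block Gauss--Seidel. Rifqui, Ratnani and Serra-Capizzano \cite{I} obtained the same relation for the multiplicative and restricted Schwarz methods, and computed the symbol of the additive one. Multilevel block matrices are treated in \cite{GRS}, and the relation $\{P_n^{-1}A_n\}_n\GLT1$ is developed in \cite{II}.

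These theorems describe all but $o(n)$ of the singular values or eigenvalues. In \cite{I} the resulting cluster is presented as a guarantee of rapid Krylov convergence, while \cite{II} calls it an indication. Both papers warn that outliers near zero can be harmful. The warning leaves open how large the harm can be, and even whether a cluster ensures $o(n)$ iterations. We answer this in the setting of the first numerical example of \cite{I}: full, real, positive definite Toeplitz matrices generated by one fixed function.

It is well known that a cluster alone does not control convergence when the matrix may be chosen freely \cite{Gr,GPS,CLS}. The cost of small outliers is bounded from above by Axelsson and Lindskog \cite{AL} and, through determinants, by Kaporin \cite{Ka}. Upper bounds based on limiting distributions are due to Beckermann and Kuijlaars \cite{BK}. Symbols with exponentially flat zeros are classical in prediction theory; see the survey \cite{BG}. The difficulty in our setting is that the spectrum cannot be prescribed, because one symbol determines both $A_n$ and $P_n$ for all $n$. Moreover, counting outliers gives no lower bound, since equal eigenvalues cost no more than a single one. We must show that many eigenvalues are separated from each other, both near zero and inside the cluster. We know of no earlier bound of this kind for Schwarz preconditioners.

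\subsubsection*{Main Contributions}

Let $A_n=T_n(f)$, where $f$ is the symbol \eqref{eq:symbol}. It has a zero at the origin with $\log(1/f)\asymp|\theta|^{-a}$, and it contains a smooth perturbation of size $\gamma\in[0,1]$. Put $m=n^{a/(a+1)}$. We consider additive Schwarz with any fixed $\nu\ge2$, and the multiplicative and restricted methods with $\nu=2$, under the size and overlap conditions \eqref{eq:H}.

\begin{itemize}
\item The preconditioned matrix has $\Theta(m)$ outliers. Its other eigenvalues lie within $e^{-c\log^2n}$ of $1$, or of $\{1,2\}$ for additive Schwarz with overlap (Theorem~\ref{thm:outliers}).

\item Let $\gamma>0$. For every norm there is an initial error that no Krylov method can reduce below $1-1/n$ times its size within $c\min\{n,m^2/\log^3n\}$ steps (Theorem~\ref{thm:lower}).

\item This bound is sharp up to a constant if $a>1$, and up to a factor $\log n$ if $a\le1$. For $\gamma=0$, instead, $O(m)$ steps suffice (Theorem~\ref{thm:upper}).

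\item For every integrable symbol $f\ge0$ with $\log f\in L^1$, PCG with additive Schwarz needs $o(n)$ steps. This fails if $L^1$ is replaced by $L^p$ with $p<1$ (Theorem~\ref{thm:szego}).
\end{itemize}

Thus the iteration count can be nearly the square of the number of outliers, and $n^{1/2+\epsilon}$ outliers can force a linear count.

\subsubsection*{Organization of the Work}

Section~\ref{sec:methods} defines the preconditioners and gives a criterion for stagnation. Section~\ref{sec:tools} introduces the symbols and the analytic tools. Section~\ref{sec:spectrum} describes the preconditioned spectrum. Section~\ref{sec:counts} contains the iteration bounds and an example, and Section~\ref{sec:end} discusses their scope.

\section{Block preconditioners and Krylov iterations}\label{sec:methods}

We consider $A_nu=F$, with $A_n$ positive definite and indexed by $0,\ldots,n-1$. Except in Theorem~\ref{thm:szego}, $A_n$ is real. Fix $\nu\ge2$. The subdomains are the index sets $\Omega_i=\{\alpha_i,\ldots,\beta_i-1\}$, where
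\begin{equation}\label{eq:dec}
0=\alpha_1<\alpha_2\le\beta_1<\alpha_3\le\beta_2<\cdots<\alpha_\nu\le\beta_{\nu-1}<\beta_\nu=n .
\end{equation}
With $\beta_0=0$ and $\alpha_{\nu+1}=n$, the indices that belong only to $\Omega_i$ form the set $\Omega_i^\circ=\{\beta_{i-1},\ldots,\alpha_{i+1}-1\}$. We assume that, for a fixed $\varrho>0$,
\begin{equation}\label{eq:H}
\#\Omega_i^\circ\ge\varrho n\quad(i=1,\ldots,\nu),\qquad \#(\Omega_1\cap\Omega_2)\le\varrho n/32 .
\end{equation}
This allows no overlap, a fixed overlap as in the experiments of \cite{I}, and an overlap proportional to $n$.

Let $R_i$ be the restriction to $\Omega_i$ and let $V_i$ be the space of vectors supported in $\Omega_i$. Then
\[
\Pi_i=R_i^T(R_iA_nR_i^T)^{-1}R_iA_n
\]
is the $A_n$-orthogonal projector onto $V_i$. Let $D_i$ be diagonal $0$--$1$ matrices supported in $\Omega_i$, with $\sum_iD_i=I$. The preconditioned matrices $M_\star=P_\star^{-1}A_n$ of the block additive, restricted additive, multiplicative and restricted multiplicative Schwarz methods of \cite{I} are
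\begin{align*}
M_\BAS&=\sum_{i=1}^\nu\Pi_i, & M_\BRAS&=\sum_{i=1}^\nu D_i\Pi_i,\\
M_\BMS&=I-\prod_{i=\nu}^1(I-\Pi_i), & M_\BRMS&=I-\prod_{i=\nu}^1(I-D_i\Pi_i).
\end{align*}
Without overlap, the first two reduce to block Jacobi and the last two to block Gauss--Seidel. The iteration matrices are $T_\star=I-M_\star$.

\begin{definition}
A method is \emph{admissible} if \eqref{eq:dec} and \eqref{eq:H} hold, and either $\star=\BAS$, or $\nu=2$ and $\star\in\{\BRAS,\BMS,\BRMS\}$.
\end{definition}

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. After $k$ steps, a preconditioned Krylov method turns the initial error $e$ into $p(M_\star)e$, with $p\in\mathcal P_k$. This includes restarted methods and damped stationary iterations. Every $e$ occurs, by taking $F=A_ne$ and the zero initial guess.

\begin{definition}\label{def:count}
For fixed $\varepsilon\in(0,1)$, the \emph{worst-case iteration count} $k_n(\varepsilon)$ is the least $k$ such that $\min_{p\in\mathcal P_k}\|p(M_\star)e\|\le\varepsilon\|e\|$ for every $e$. Here $\|e\|$ is one of
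\[
(e^*A_ne)^{1/2},\qquad \|A_ne\|_2,\qquad \|M_\star e\|_2 .
\]
These are the norms minimized by PCG (for $\star=\BAS$), right-preconditioned GMRES and left-preconditioned GMRES, respectively.
\end{definition}

\begin{remark}\label{rem:compare}
The matrix $M_\BAS$ is self-adjoint for the $A_n$-inner product. Its eigenvalues $0<\lambda_1\le\cdots\le\lambda_n$ satisfy $1\le\lambda_n\le\nu$, and they are those of the definite pencil $(P_\BAS^{-1},A_n^{-1})$. If $(1-t)A_n\le A_n'\le(1+t)A_n$ with $0<t<1$, the same holds for principal submatrices. By the min--max principle, replacing $A_n$ with $A_n'$ then changes each $\lambda_j$ by a factor between $\frac{1-t}{1+t}$ and $\frac{1+t}{1-t}$.
\end{remark}

For two subdomains the four spectra determine each other. This is essentially known \cite{BM,EG}, and we prove the form that we need.

\begin{lemma}\label{lem:two}
Let $\nu=2$. There are numbers $\sigma_j\in(0,1)$ such that the following hold, with multiplicities.
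\begin{enumerate}
\item[(i)] The nonzero eigenvalues of $T_\BAS$ are the $\pm\sigma_j$ and, if there is overlap, $-1$, whose eigenspace is $V_1\cap V_2$.
\item[(ii)] The nonzero eigenvalues of $T_\BRAS$ are the $\pm\sigma_j$. Those of $T_\BMS$ and $T_\BRMS$ are the $\sigma_j^2$. These three matrices vanish on $V_1\cap V_2$.
\item[(iii)] For $k\ge0$, the matrix $T_\star^2T_\BAS^{2k}$ equals $T_\star^{2k+2}$ if $\star=\BRAS$, and $T_\star^{k+2}$ if $\star\in\{\BMS,\BRMS\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the indices as $\Omega_1^\circ,\Omega_2^\circ,\Omega_1\cap\Omega_2$. Since $\Pi_i$ projects onto $V_i$,
\[
I-\Pi_1=\begin{bmatrix}O&G_1&O\\O&I&O\\O&\ast&O\end{bmatrix},\qquad
I-\Pi_2=\begin{bmatrix}I&O&O\\G_2&O&O\\ \ast&O&O\end{bmatrix}.
\]
Replacing $\Pi_i$ with $D_i\Pi_i$ changes only the last block row. The two $(3,3)$ blocks then have sum $I$ and product $O$. Hence
\[
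T_\star=\begin{bmatrix}G&O\\ \ast&Y\end{bmatrix},\qquad
G=G_{\rm add}=\begin{bmatrix}O&G_1\\G_2&O\end{bmatrix}\quad\text{or}\quad
G=G_{\rm mul}=\begin{bmatrix}O&G_1\\O&G_2G_1\end{bmatrix},
\]
for the additive and multiplicative methods respectively. Here $Y=-I$ for $\BAS$, and $Y=O$ otherwise.

Up to a power of $x$, the characteristic polynomial of $G_{\rm add}$ is $\det(x^2I-G_2G_1)$. Its roots are eigenvalues of $T_\BAS$, so they are real and smaller than $1$. By symmetry they lie in $(-1,1)$. This gives (i) and (ii).

If $Y=O$, a product $T_\star X$ does not depend on the rows of $X$ indexed by the overlap. Thus (iii) follows from the block form and the identity $G_{\rm mul}^2=G_{\rm mul}G_{\rm add}^2$.
\end{proof}

The next criterion uses Lagrange interpolation at the origin, as in Greenbaum's analysis of worst-case conjugate gradients \cite{Gr}. It does not require normality.

\begin{lemma}\label{lem:stag}
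Let $n$ exceed a suitable absolute constant, and let $M\in\mathbb R^{n\times n}$. Suppose that $M$ has eigenvalues
\[
0<x_0<\cdots<x_r\le\xi\le\tfrac12n^{-7},\qquad x_{j+1}\ge n^7x_j,
\]
and eigenvalues $y_1,\ldots,y_q\in[\frac12,1]$ at mutual distance at least $d\in(0,1]$. Suppose also that
\begin{equation}\label{eq:budget}
(4\xi)^{r+1}d^{-q}\le n^{-7}.
\end{equation}
Then for every norm on $\mathbb R^n$ there is $e\ne0$ with $\|p(M)e\|\ge(1-1/n)\|e\|$ for all $p\in\mathcal P_{r+q}$.
\end{lemma}

\begin{proof}
Call these eigenvalues nodes. There are $r+q+1\le n$ of them. For $p\in\mathcal P_{r+q}$, interpolation gives
\[
1=\sum_xL_x\,p(x),\qquad L_x=\prod_{x'\ne x}\frac{x'}{x'-x}.
\]
By \eqref{eq:budget}, $|L_{y_j}|\le n^{-7}$. For $x=x_j$ with $j\ge1$, the larger nodes together contribute at most $(1-n^{-7})^{-n}\le2$, and each smaller node contributes at most $2n^{-7}$. So $|L_{x_j}|\le4n^{-7}$. Since $\sum_xL_x=1$, we obtain
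\begin{equation}\label{eq:lagr}
1\le(1+4n^{-6})|p(x_0)|+4n^{-6}\max_{x\ne x_0}|p(x)|.
\end{equation}

For each node choose a real functional $\phi_x$ of dual norm $1$ with $\phi_xM=x\phi_x$, and a unit vector $u_x$ with $\phi_x(u_x)=1$. Put
\[
e=u_{x_0}+n^{-3}\sum_{x\ne x_0}t_xu_x,
\]
where the $t_x$ are independent and uniform in $[-1,1]$. Then $\|e\|\le1+n^{-2}$ and $|\phi_{x_0}(e)|\ge1-n^{-2}$. For $x\ne x_0$, conditioning on the other variables shows that $|\phi_x(e)|<n^{-4}$ has probability at most $1/n$. Some choice of the $t_x$ therefore avoids all these events, of which there are at most $n-1$.

For this choice, insert $|p(x)|\,|\phi_x(e)|\le\|p(M)e\|$ in \eqref{eq:lagr}. We get $1\le(1+O(n^{-2}))\|p(M)e\|$, which proves the claim.
\end{proof}

\section{Toeplitz sequences with a flat zero}\label{sec:tools}

\textbf{Notation.} We identify $u\in\mathbb C^n$ with the polynomial $\sum_{k<n}u_kz^k$, where $z=e^{\mathrm i\theta}$, and call this space $H_n$. For a weight $W\ge0$ we write
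\[
\ip uv_W=\frac1{2\pi}\int_{-\pi}^\pi u\,\overline v\,W\,d\theta,\qquad\|u\|_W^2=\ip uu_W .
\]
The Toeplitz matrix $T_n(W)=[\widehat W_{j-k}]_{j,k=0}^{n-1}$ satisfies $u^*T_n(W)u=\|u\|_W^2$. The norm $\|\cdot\|_2$ corresponds to $W=1$, and $\|\cdot\|_\infty$ is the maximum on the unit circle.

\medskip\noindent
\textbf{Two classical results.} We use the following theorems.
\begin{itemize}
\item \emph{Remez inequality} \cite[Section 5.1]{BE}. There is an absolute constant $C$ with this property. If a real trigonometric polynomial of degree at most $n$ has modulus at most $1$ outside a subset of $[-\pi,\pi]$ of measure $t\le\pi/2$, then its modulus is at most $e^{Cnt}$ everywhere.
\item \emph{Szeg\H o's limit theorem} \cite{GrS}. If $W\ge0$ and $W,\log W\in L^1$, then $\frac1n\log\det T_n(W)\to\frac1{2\pi}\int_{-\pi}^\pi\log W$.
\end{itemize}

\noindent
\textbf{The symbols.} Fix $a>0$ and $\gamma\in[0,1]$. Put
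\[
b=2/a,\qquad s(\theta)=|1-e^{\mathrm i\theta}|,\qquad\Phi(y)=\sum_{k\ge0}\Bigl(\frac{y^k}{k!}\Bigr)^{b},
\]
and define
\begin{equation}\label{eq:symbol}
f=wg,\qquad
w=\frac1{\Phi(s^{-a})}=\Bigl(\sum_{k\ge0}\frac{s^{-2k}}{(k!)^b}\Bigr)^{-1},\qquad
g=1+\gamma\cos\theta\sum_{j\ge1}2^{-j^2}\cos(4^j\theta),
\end{equation}
with $w(0)=0$. For $a=2$ we have $w=\exp(-1/(2-2\cos\theta))$. The function $g$ is of class $C^\infty$, and $\frac25\le g\le\frac85$.

Let $\Phi_K$ be the partial sum of $\Phi$ over $k\le K$. The inequalities $y^k/k!\le2^{-k}e^{2y}$ and $e^{y/2}\le2\max_ky^k/k!$ give, for $y\ge0$,
\begin{equation}\label{eq:Phi}
2^{-b}e^{by/2}\le\Phi(y)\le Ce^{2by},\qquad0\le\Phi(y)-\Phi_K(y)\le C\,2^{-bK}e^{2by}.
\end{equation}
Hence $f$ is even, vanishes only at $0$, and $\log(1/f)\asymp|\theta|^{-a}$ near $0$. Splitting the sum at $k=4y$ also gives $\sum_kk^j(y^k/k!)^b\le C_j(1+y)^j\Phi(y)$. So each derivative of $w$ is bounded by a constant times $w$ times a power of $1/s$, and $f\in C^\infty$.

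From now on $A_n=T_n(f)$. Thus $\{A_n\}_n\GLT f$ with $f$ invertible almost everywhere, as required in \cite{I,II}. We set
\[
m=n^{a/(a+1)},\qquad\delta=m/n,\qquad\text{so that}\quad\delta^{-a}=n\delta=m .
\]
The letters $c,C$ denote positive constants that depend only on $a,\gamma,\nu,\varrho$ and may change from line to line. \emph{All statements are for sufficiently large $n$.}

The next lemma compares $w$ with the rational function $w_K=1/\Phi_K(s^{-a})$, which satisfies $w\le w_K\le1$.

\begin{lemma}\label{lem:weight}
There are constants $C_0>0$ and $\eta\in(0,1)$, and integers $K=K(n)\in[1,Cm]$, such that the following hold uniformly for $u\in H_n$.
\begin{enumerate}
\item[(i)] $\|u\|_\infty^2\le e^{C_0m}\|u\|_w^2$.
\item[(ii)] $w_K\le e^{-(2C_0+4)m}$ on $Z=\{\theta:s(\theta)\le\eta\delta\}$.
\item[(iii)] $\|u\|_{w_K-w}^2\le e^{-m}\|u\|_w^2$.
\item[(iv)] The operator $Nu=zu'(z)$ satisfies $\|Nu\|_f\le n^2\|u\|_f$.
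\item[(v)] The lowest and the highest nonzero coefficients of $u$ have modulus at most $e^{o(m)}\|u\|_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|u\|_w=1$. The sets $\{|u|^2w>2\pi/\delta\}$ and $\{s<\delta\}$ have total measure at most $(1+\pi)\delta$. Outside them, $|u|^2\le2\pi\delta^{-1}\Phi(m)\le e^{Cm}$. Apply the Remez inequality to $e^{-Cm}|u|^2$ and use $n\delta=m$.

(ii) Choose $\eta$ with $b\eta^{-a}/2\ge2C_0+5$, and put $y_0=(\eta\delta)^{-a}=\eta^{-a}m$. By \eqref{eq:Phi} we can choose $K\le Cm$ with $\Phi-\Phi_K\le\frac12e^{-m}$ on $[0,y_0]$. Then $\Phi_K(y_0)\ge e^{(2C_0+4)m}$, and $\Phi_K$ is increasing.

(iii) Outside $Z$ we have $w_K-w=w(\Phi-\Phi_K)/\Phi_K\le\frac12e^{-m}w$. By (i) and (ii), the contribution of $Z$ is at most $e^{-4m}\|u\|_w^2$.

(iv) By (iii), the norms with weights $f$, $w$ and $w_K$ are equivalent on $H_n$, with absolute constants. We work with $w_K$. Since $N=-\mathrm i\,d/d\theta$, integration by parts gives
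\[
\bigl|\ip{Nu}v_{w_K}-\ip u{Nv}_{w_K}\bigr|\le\frac1{2\pi}\int_{-\pi}^\pi|u||v||w_K'|\,d\theta .
\]
From the definition, $|w_K'|\le2Kw_K/s$. Outside $Z$ this is at most $Cn\,w_K$. On $Z$, the bound $w_K\le s^2$ gives $w_K/s\le w_K^{1/2}\le e^{-(C_0+2)m}$, and we use (i). Therefore $\|N-N^*\|\le Cn$, with the adjoint taken in $H_n$.

In the basis of orthonormal polynomials, $N$ is upper triangular with diagonal $0,\ldots,n-1$. Its strictly upper part is that of $N-N^*$, and so has Frobenius norm at most $Cn^{3/2}$. Hence $\|N\|\le Cn^{3/2}$, which implies (iv).

(v) Dividing by a power of $z$, or reversing and conjugating the coefficients, preserves $|u|$ on the circle. So it suffices to bound $|u(0)|$. Put $W=w+e^{-C_0m}$. By (i), $\|u\|_W^2\le2\|u\|_w^2$. Subharmonicity and Jensen's inequality give
\[
\log|u(0)|^2\le\frac1{2\pi}\int_{-\pi}^\pi\log|u|^2\,d\theta
\le\log\|u\|_W^2+\frac1{2\pi}\int_{-\pi}^\pi\min\{\log(1/w),C_0m\}\,d\theta .
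\]
The last integral is $o(m)$ by dominated convergence.
\end{proof}

\section{Spectral analysis of the preconditioned sequences}\label{sec:spectrum}

In this section, inner products, norms and adjoints without a subscript refer to the weight $f$. We write $M=M_\BAS$, with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. Note that $\ip{Mx}x=\sum_i\|\Pi_ix\|^2$. We first count the outliers.

\begin{theorem}\label{thm:outliers}
Let $a>0$ and $\gamma\in[0,1]$, and consider an admissible method. Put $\zeta_n=e^{-c\log^2n}$ if $\gamma>0$, and $\zeta_n=e^{-cm}$ if $\gamma=0$. Then the following hold.
\begin{enumerate}
\item[(i)] The eigenvalues of $M_\star$ are real and lie in $[e^{-Cm},\nu]$.
\item[(ii)] All but at most $Cm$ of them lie within $\zeta_n$ of $\{1,2\}$. The point $2$ can be omitted if $\star\ne\BAS$ or if the total overlap is $O(m)$.
\item[(iii)] At least $cm$ of them are at most $e^{-cm}$.
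\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two} it suffices to treat $M$.

(i) Since $A_n\le\frac85I$, we have $P_\BAS^{-1}\ge\frac58I$. By Lemma~\ref{lem:weight}(i), $A_n^{-1}\le\frac52e^{C_0m}I$. Now use the pencil in Remark~\ref{rem:compare}.

(ii) Let $\tilde g$ be obtained from $g$ by keeping only the terms of the series with $4^j\le m$. Then $|g-\tilde g|\le\gamma e^{-c\log^2n}$. Put $\tilde f=w_K\tilde g$ and $\tilde A=T_n(\tilde f)$. By Lemma~\ref{lem:weight}(iii),
\[
(1-t)A_n\le\tilde A\le(1+t)A_n,\qquad t=C\bigl(e^{-m}+\gamma e^{-c\log^2n}\bigr).
\]
By Remark~\ref{rem:compare}, it suffices to show that the matrix $\tilde M$ built from $\tilde A$ has all but $O(m)$ eigenvalues exactly at the stated points.

The trigonometric polynomial $Q=s^{2K}\Phi_K(s^{-a})$ has degree exactly $K$, and $Q\tilde f=s^{2K}\tilde g$ has degree at most $K+m+1$. So, beyond this index, the Fourier coefficients of $\tilde f$ obey a linear recurrence of order $2K$. In any submatrix $[\tilde A_{jk}]_{j\ge\alpha>k}$, each row with $j\ge\alpha+2K+m+1$ is therefore a combination of the preceding $2K$ rows. Such submatrices and their transposes have rank $O(m)$. Hence
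\[
\tilde M-\sum_iR_i^TR_i=\sum_iR_i^T(R_i\tilde AR_i^T)^{-1}R_i\tilde A\,(I-R_i^TR_i)
\]
has rank $O(m)$. The matrix $\sum_iR_i^TR_i$ is diagonal, with entries $2$ on the overlaps and $1$ elsewhere. This proves (ii).

(iii) Put $r=\lfloor\varrho\eta m/64\rfloor$ and $d=\lceil32/(\eta\delta)\rceil$, and define
\[
q_0=\frac{1+z+\cdots+z^{d-1}}d,\qquad
q=\sum_{k=r}^{2r-1}\binom{2r-1}kq_0^k(1-q_0)^{2r-1-k}.
\]
Then $\deg q\le\varrho n$. By the binomial theorem, $1-q$ is divisible by $(1-q_0)^r$, hence by $(z-1)^r$. On the circle, $|q_0|\le\min\{1,2/(ds)\}$ and $|q|\le(8|q_0|)^r$. So $|q|\le e^m$ everywhere, and $|q|\le2^{-r}$ outside $Z$.

For $u\in V_i$, put $\tilde u=q(z)u$ if $i<\nu$, and $\tilde u=q(1/z)u$ if $i=\nu$. By \eqref{eq:H}, $\tilde u\in H_n$. Lemma~\ref{lem:weight}(i) and (ii) give
\[
\|\tilde u\|_w^2\le(4^{-r}+e^{-2m})\|u\|_w^2 .
\]
Let $X$ be the orthogonal complement in $H_n$ of the polynomials divisible by $(z-1)^r$. It has dimension $r$ and is orthogonal to $u-\tilde u$. Thus, for $x\in X$,
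\[
|\ip xu|=|\ip x{\tilde u}|\le e^{-cm}\|x\|\|u\| .
\]
Hence $\|\Pi_ix\|\le e^{-cm}\|x\|$ for all $i$, and the min--max principle gives $\lambda_r\le e^{-cm}$.
\end{proof}

We next show that the small eigenvalues occupy many different scales. A wide gap in the spectrum would make a spectral subspace almost invariant under three explicit operators, and we exclude this by a trace argument. The idempotent used below is the classical spin projector of the $n$-dimensional representation of $\mathfrak{sl}_2$. The idea of drawing an integrality obstruction from it comes from the study of almost commuting matrices \cite{Ch,HL}.

\begin{theorem}\label{thm:scales}
Let $a>0$ and $\gamma\in[0,1]$, and assume \eqref{eq:H}. Then $M$ has at least $cm/\log n$ eigenvalues in $(0,e^{-cm}]$ such that any two of them differ by a factor of at least $n^8$.
\end{theorem}

\begin{proof}
Enlarge each $\Omega_i$ by one index on each side, within $\{0,\ldots,n-1\}$. Denote the resulting objects by $V_i^+,\Pi_i^+,M^+,\lambda_j^+$. Since $M^+\ge M$, we have $\lambda_j^+\ge\lambda_j$.

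\smallskip\noindent
\emph{Step 1. We show that}
\begin{equation}\label{eq:det}
\sum_{j=1}^n\log(\lambda_j^+/\lambda_j)=o(m).
\end{equation}
Each $u\in V_i^+$ is the sum of an element of $V_i$ and at most two extreme monomials. Each of these terms lies in some $V_l$ and, by Lemma~\ref{lem:weight}(v), has norm at most $e^{o(m)}\|u\|$. So $\|\Pi_i^+x\|\le e^{o(m)}\max_l\|\Pi_lx\|$ for all $x$, and $M^+\le e^{o(m)}M$. As $M^+-M$ has rank at most $2\nu$, we get $\det M^+/\det M\le e^{o(m)}$. This is \eqref{eq:det}.

\smallskip\noindent
\emph{Step 2. We show that}
\begin{equation}\label{eq:gap}
\lambda_{j+1}\le n^9\lambda_j^+\qquad(1\le j<n).
\end{equation}
Define $N_-=z^{-1}N$ and $N_+=z(n-1-N)$, so that
\[
N_-z^k=kz^{k-1},\qquad N_+z^k=(n-1-k)z^{k+1}.
\]
Both map $H_n$ into itself. On $H_n\oplus H_n$ consider
\[
E=\frac1n\begin{bmatrix}N+1&N_-\\N_+&n-N\end{bmatrix}.
\]
This operator fixes $(0,1)$ and $(z^{n-1},0)$. For $1\le k<n$, it acts on the span of $(z^{k-1},0)$ and $(0,z^k)$ by the matrix $\frac1n\left[\begin{smallmatrix}k&k\\n-k&n-k\end{smallmatrix}\right]$. Hence $E^2=E$. Each of the four blocks of $E$ maps $V_i$ into $V_i^+$ and, by Lemma~\ref{lem:weight}(iv), has norm at most $2n$.

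Let $S$ and $S^+$ be the orthogonal projectors onto the spans of the first $j$ vectors in ordered orthonormal eigenbases of $M$ and $M^+$. Put $\omega=(\lambda_j^+/\lambda_{j+1})^{1/2}$. Let $X$ be any operator with $XV_i\subset V_i^+$ for all $i$. Then $\|\Pi_iX^*x\|\le\|X\|\|\Pi_i^+x\|$. For $x$ in the range of $S^+$, it follows that
\[
\lambda_{j+1}\|(I-S)X^*x\|^2\le\ip{MX^*x}{X^*x}\le\|X\|^2\ip{M^+x}x\le\|X\|^2\lambda_j^+\|x\|^2 .
\]
Thus $\|(I-S)X^*S^+\|\le\omega\|X\|$. Since $S$ and $S^+$ have equal rank, the case $X=I$ gives $\|S-S^+\|=\|(I-S)S^+\|\le\omega$. Combining the two bounds and taking adjoints,
\begin{equation}\label{eq:almost}
\|SX(I-S)\|\le2\omega\|X\|.
\end{equation}

Let $\hat S=S\oplus S$, and let $E_0$ be the compression of $E$ to the range of $\hat S$, which has dimension $2j$. Applying \eqref{eq:almost} to the blocks of $E$ gives
\[
\|E_0-E_0^2\|=\|\hat SE(I-\hat S)E\hat S\|\le8n\omega\cdot4n=32n^2\omega .
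\]
Each eigenvalue $\mu$ of $E_0$ thus satisfies $|\mu||1-\mu|\le32n^2\omega$, and so lies within $64n^2\omega$ of $\{0,1\}$. Hence $\operatorname{tr}E_0$ lies within $128n^3\omega$ of an integer.

On the other hand, the diagonal blocks of $E$ add up to $\frac{n+1}nI$. So $\operatorname{tr}E_0=j+j/n$, which is at distance at least $1/n$ from the integers. Therefore $\omega\ge1/(128n^4)$, and \eqref{eq:gap} follows.

\smallskip\noindent
\emph{Step 3. We select the eigenvalues.} Put $t_j=\log\lambda_j$. By Theorem~\ref{thm:outliers}, $t_1\le-2c_1m$ for some constant $c_1>0$. Also $t_n\ge0$. By \eqref{eq:det} and \eqref{eq:gap},
\[
\sum_{j<n}\max\{t_{j+1}-t_j-9\log n,\,0\}=o(m).
\]
So, outside a set of measure $o(m)$, each point of $[-2c_1m,-c_1m]$ is within $9\log n$ of some $t_j\le-c_1m$. Among these $t_j$ choose a maximal subset with mutual distances at least $8\log n$. The intervals of radius $17\log n$ around its points cover a set of measure at least $c_1m-o(m)$. The subset therefore has at least $cm/\log n$ elements.
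\end{proof}

The third result is the only place where $\gamma>0$ and the overlap bound in \eqref{eq:H} are needed. One term of the series in $g$ couples the first two subdomains, and this spreads a fixed fraction of the cluster.

\begin{theorem}\label{thm:cluster}
Let $a>0$ and $\gamma\in(0,1]$, and assume \eqref{eq:H}. Then $M$ has at least $cn$ eigenvalues in $[\frac12,1)$ at mutual distance at least $e^{-C\log^2n}$.
\end{theorem}

\begin{proof}
Choose $L=4^J$ with $\varrho n/8<L\le\varrho n/2$. By \eqref{eq:H},
\begin{equation}\label{eq:geom}
\alpha_2\ge2L,\qquad\beta_1\le\alpha_2+L/4,\qquad\alpha_3\ge\alpha_2+2L .
\end{equation}
Put $\tau=\gamma2^{-J^2-1}$. Then $\tau\to0$, $\tau\ge e^{-C\log^2n}$, and
\[
g=g_0+\tau\cos\theta\,(z^L+z^{-L})+g_1,
\]
where $g_0$ is a trigonometric polynomial of degree at most $L/4+1$, $|g_0|\le2$, and $|g_1|\le2\tau/L$. The function $h=\cos\theta/g$ is periodic and Lipschitz. It takes every value of $[-\frac12,0]$ on $[\pi/2,\pi]$. Fix $\theta_0\in[\pi/2,\pi]$ and put $\sigma=\tau h(\theta_0)$. We construct an approximate eigenvector for $1+\sigma$, with bounds uniform in $\theta_0$.

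\smallskip\noindent
\emph{Step 1. A polynomial concentrated at $\theta_0$.} Let $s_0=s(\theta_0)$, so that $s_0^2\ge2$. Put
\[
\chi=1-(1-s^2/s_0^2)^2,\qquad
B=\frac{\chi^K}{w_K}=\sum_{k=0}^K\frac{\chi^{K-k}(\chi/s^2)^k}{(k!)^b}.
\]
The functions $\chi$ and $\chi/s^2=(2-s^2/s_0^2)/s_0^2$ are trigonometric polynomials of degrees $2$ and $1$, with values in $[0,1]$. Also $\chi\ge1-|\theta-\theta_0|^2$. So both $B$ and $w_KB$ are trigonometric polynomials of degree at most $2K$, and
\[
\max\{0,\,1-K|\theta-\theta_0|^2\}\le B\le\Phi(1).
\]
With $\ell=L/16$, define
\[
\varphi=B\cdot\Bigl|\frac1\ell\sum_{k=0}^{\ell-1}e^{\mathrm ik(\theta-\theta_0)}\Bigr|^2 .
\]
Since $K=o(n)$, both $\varphi$ and $w_K\varphi$ have degree at most $L/8-2$. We have $\varphi\ge\frac14$ for $|\theta-\theta_0|\le1/\ell$, and $\varphi\le C\min\{1,(n|\theta-\theta_0|)^{-2}\}$ for $|\theta-\theta_0|\le\pi$. As $f$ is bounded below near $[\pi/2,\pi]$, it follows that
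\begin{equation}\label{eq:packet}
\|\varphi\|\ge cn^{-1/2},\qquad\|\varphi\|_2\le Cn^{-1/2},\qquad\|(h-h(\theta_0))\varphi\|_2\le Cn^{-3/2}.
\end{equation}
Put $v_1=z^{\alpha_2-3L/8}\varphi$ and $v_2=z^Lv_1$. The exponents of $z$ that occur in $v_j$ and in $w_Kv_j$ lie in
\[
[\alpha_2-\tfrac L2+2,\ \alpha_2-\tfrac L4-2]\quad(j=1),\qquad
[\alpha_2+\tfrac L2+2,\ \alpha_2+\tfrac{3L}4-2]\quad(j=2).
\]
In particular $v_1\in V_1$ and $v_2\in V_2$.

\smallskip\noindent
\emph{Step 2. The action of the projectors.} Let $u\in V_i$ with $\|u\|=1$. We write $\approx$ for equality up to an error of size, or norm, at most $C\tau n^{-3/2}$. Let $\psi$ be a trigonometric polynomial with $|\psi|\le3$, and suppose that no exponent of $w_K\psi v_j$ lies in $\Omega_i$. Then $\ip{\psi v_j}u_{w_K}=0$. By Lemma~\ref{lem:weight}(iii),
\[
|\ip{\psi v_j}u_w|=|\ip{\psi v_j}u_{w_K-w}|\le Ce^{-m/2}\|\varphi\|_2,
\]
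so that $\ip{\psi v_j}u_w\approx0$. By \eqref{eq:geom}, this applies in the following three cases:
\[
\begin{array}{lll}
j=1,\ i\ge2, &\psi=g_0+\tau z^{-L}\cos\theta &(\text{all exponents are}<\alpha_2);\\[2pt]
j=2,\ i=1, &\psi=g_0+\tau z^{L}\cos\theta &(\text{all exponents are}>\beta_1);\\[2pt]
j=2,\ i\ge3, &\psi=g-g_1 &(\text{all exponents are}<\alpha_3).
\end{array}
\]
Moreover, \eqref{eq:packet} gives
\[
\ip{g_1v_j}u_w\approx0,\qquad\tau\ip{v_j\cos\theta}u_w=\tau\ip{hv_j}u\approx\sigma\ip{v_j}u .
\]
Expanding $g$ in $\ip{v_j}u=\ip{gv_j}u_w$, we obtain in the three cases
\[
\Pi_iv_1\approx\sigma\Pi_iv_2\quad(i\ge2),\qquad\Pi_1v_2\approx\sigma v_1,\qquad\Pi_iv_2\approx0\quad(i\ge3).
\]

\smallskip\noindent
\emph{Step 3. The eigenvalues.} For $v=v_1+v_2$, Step 2 gives $\Pi_iv\approx(1+\sigma)v_i$ for $i=1,2$, and $\Pi_iv\approx0$ for $i\ge3$. Hence $Mv\approx(1+\sigma)v$ and $\|v\|\ge\|\Pi_1v\|\ge cn^{-1/2}$. Since $M$ is self-adjoint, it has an eigenvalue within $C_1\tau/n$ of $1+\sigma$, for a constant $C_1\ge1$.

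Varying $\theta_0$, let $1+\sigma$ run through a grid of step $3C_1\tau/n$ in $[1-\tau/2,1-\tau/4]$. This gives at least $cn$ eigenvalues in $[1-\tau,1)$ at mutual distance at least $\tau/n$.
\end{proof}

\section{Lower and upper bounds on the number of iterations}\label{sec:counts}

We now combine the separated small eigenvalues with the separated eigenvalues of the cluster.

\begin{theorem}\label{thm:lower}
Let $a>0$ and $\gamma\in(0,1]$, let $A_n=T_n(f)$ with $f$ as in \eqref{eq:symbol}, and consider an admissible method. There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every norm on $\mathbb R^n$, there is $e\ne0$ such that
\[
\|p(M_\star)e\|\ge\Bigl(1-\frac1n\Bigr)\|e\|
\qquad\text{for all }p\in\mathcal P_k,\quad k\le c\min\Bigl\{n,\ \frac{n^{2a/(a+1)}}{\log^3n}\Bigr\}.
\]
In particular, if $a>1$, then $k_n(\varepsilon)\ge cn$ for every fixed $\varepsilon\in(0,1)$ and all large $n$.
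\end{theorem}

\begin{proof}
Let first $\star=\BAS$. Theorem~\ref{thm:scales} provides the nodes $x_0,\ldots,x_r$ of Lemma~\ref{lem:stag}, with $\xi=e^{-cm}$ and $r+1\ge cm/\log n$. Theorem~\ref{thm:cluster} provides nodes $y_1,\ldots,y_q$ for any $q\le cn$, with $d=e^{-C\log^2n}$. Then
\[
(4\xi)^{r+1}d^{-q}\le\exp\Bigl(-\frac{cm^2}{\log n}+Cq\log^2n\Bigr).
\]
So \eqref{eq:budget} holds for $q=\lceil c'\min\{n,m^2/\log^3n\}\rceil$ with a small enough constant $c'$, and Lemma~\ref{lem:stag} applies.

Now let $\nu=2$. All the nodes lie in $(0,1)$, so by Lemma~\ref{lem:two} they are also eigenvalues of $M_\BRAS$. Their images under $\lambda\mapsto\lambda(2-\lambda)$ are eigenvalues of $M_\BMS$ and $M_\BRMS$. This map multiplies each $x_j$ by a factor in $[1,2]$, so the ratios remain at least $n^7$. It sends the $y_j$ to points of $[\frac12,1)$ at mutual distance at least $d^2$. The same argument therefore applies, with $2\xi$ and $d^2$ in place of $\xi$ and $d$.
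\end{proof}

For the upper bound we place one root at each outlier and the remaining roots at the cluster, following \cite{AL}.

\begin{theorem}\label{thm:upper}
Let $a>0$, let $A_n=T_n(f)$ with $f$ as in \eqref{eq:symbol}, and consider an admissible method. For each norm in Definition~\ref{def:count}, every fixed $\varepsilon\in(0,1)$ and all large $n$,
\[
k_n(\varepsilon)\le\min\Bigl\{n,\ C\,\frac{n^{2a/(a+1)}}{\log^2n}\Bigr\}\quad\text{if }\gamma\in(0,1],
\qquad k_n(\varepsilon)\le Cn^{a/(a+1)}\quad\text{if }\gamma=0 .
\]
\end{theorem}

\begin{proof}
Since $M_\star$ is invertible, $k_n(\varepsilon)\le n$ by the Cayley--Hamilton theorem. We claim that for every $l\ge1$ there is $p\in\mathcal P_k$, with $k\le2l+Cm$, such that
\begin{equation}\label{eq:up}
\|p(M_\star)\|_f\le e^{Cm^2}\zeta_n^{\,l}.
\end{equation}
For $\star=\BAS$ take
\begin{equation}\label{eq:poly}
p(x)=\bigl[(1-x)(1-x/2)\bigr]^l\prod_\lambda(1-x/\lambda),
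\end{equation}
where $\lambda$ runs over the eigenvalues farther than $\zeta_n$ from $\{1,2\}$. At the other eigenvalues the bracket has modulus at most $\zeta_n$. By Theorem~\ref{thm:outliers}, the product has at most $Cm$ factors, each of modulus at most $e^{Cm}$ there. This gives \eqref{eq:up}.

For the other methods, use the numbers $\sigma_j$ of Lemma~\ref{lem:two} to define
\[
\psi(x)=x^l\prod_{\sigma_j>\zeta_n}\frac{x-\sigma_j^2}{1-\sigma_j^2},\qquad\psi(1)=1 .
\]
By Lemma~\ref{lem:two}(iii), $T_\star^2\psi(T_\BAS^2)=p(M_\star)$ for some $p$ of the required degree with $p(0)=1$. The factor $T_\star$ annihilates the eigenspace of $T_\BAS$ for $-1$. At every other eigenvalue $\sigma$ of $T_\BAS$, Theorem~\ref{thm:outliers} gives $|\psi(\sigma^2)|\le e^{Cm^2}\zeta_n^{2l}$. Finally, the condition number of $A_n$ is at most $e^{Cm}$, so $\|D_i\|_f\le e^{Cm}$ and $\|T_\star\|_f\le e^{Cm}$. This proves \eqref{eq:up}.

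Take $l=\lceil C'm^2/\log(1/\zeta_n)\rceil$, with $C'$ so large that $\|p(M_\star)\|_f\le e^{-m^2}$. Passing to either of the other two norms costs a factor of at most $e^{Cm}$. For the third norm we use here that $p(M_\star)$ commutes with $M_\star$. The two values of $\zeta_n$ give the stated bounds.
\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& outliers & $k_n(\varepsilon)$ for $\gamma=0$ & lower bound for $\gamma>0$ & upper bound for $\gamma>0$\\
\midrule
$0<a\le1$ & $\Theta(m)$ & $O(m)$ & $c\,m^2/\log^3n$ & $C\,m^2/\log^2n$\\
$a>1$ & $\Theta(m)$ & $O(m)$ & $cn$ & $n$\\
\bottomrule
\end{tabular}
\caption{Outliers and worst-case iteration counts of the admissible methods, with $m=n^{a/(a+1)}$.}
\label{tab}
\end{table}

For $\gamma>0$ the count is therefore linear exactly when $a>1$. The last theorem shows that, for PCG, a linear count is impossible for every symbol with an integrable logarithm. The use of the trace and the determinant follows Kaporin \cite{Ka}.

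\begin{theorem}\label{thm:szego}
Let $W\ge0$ with $W,\log W\in L^1$, and let $A_n=T_n(W)$. Fix $\nu\ge2$ and take any decompositions of the form \eqref{eq:dec}. Then, for every $t>0$,
\[
\lim_{n\to\infty}\ \min_{p\in\mathcal P_{\lfloor tn\rfloor}}\|p(M_\BAS)\|_W^{1/n}=0 .
\]
In particular, $k_n(\varepsilon)=o(n)$ for PCG. For every $\beta\in(0,1)$, this conclusion becomes false if $\log W\in L^1$ is replaced by $\log W\in L^\beta$.
\end{theorem}

\begin{proof}
The nonempty sets among the $\Omega_i^\circ$ and the $\Omega_i\cap\Omega_{i+1}$ partition the indices into at most $2\nu-1$ intervals, which we call cells. Let $B_n$ be the corresponding block diagonal part of $A_n$, and let $\mu_1\le\cdots\le\mu_n$ be the eigenvalues of $B_n^{-1}A_n$. Their sum is $n$. Szeg\H o's theorem, applied to $A_n$ and to its diagonal blocks, gives $\sum_j\log\mu_j=o(n)$. Hence
\[
\sum_j(\mu_j-1-\log\mu_j)=o(n).
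\]
Fix $\vartheta\in(0,\frac15]$. The summands are nonnegative, so only $o(n)$ of the $\mu_j$ lie outside $[1-\vartheta,1+\vartheta]$. Also, for every $\epsilon>0$ there is $C_\epsilon$ with $\log^+(1/\mu)\le\epsilon+C_\epsilon(\mu-1-\log\mu)$. Therefore
\begin{equation}\label{eq:logsum}
\sum_j\log^+(1/\mu_j)=o(n).
\end{equation}
The matrix $B_n^{-1}A_n$ is the sum of the $A_n$-orthogonal projectors associated with the cells. Those of $\Omega_i^\circ$ and $\Omega_i\cap\Omega_{i+1}$ are both dominated by $\Pi_i$. Hence the eigenvalues of $M_\BAS$ satisfy $\lambda_j\ge\mu_j/2$.

In $B_n^{-1/2}A_nB_n^{-1/2}$, replace the eigenvalues outside $[1-\vartheta,1+\vartheta]$ by $1$. This defines a matrix $A_n'$ with
\[
\operatorname{rank}(A_n-A_n')=o(n),\qquad(1-\vartheta)B_n\le A_n'\le(1+\vartheta)B_n .
\]
The preconditioned matrix built from $B_n$ is $\sum_iR_i^TR_i$. By Remark~\ref{rem:compare}, the one built from $A_n'$ has all its eigenvalues within $5\vartheta$ of $\{1,2\}$. The pencils of Remark~\ref{rem:compare} for $A_n$ and $A_n'$ agree on a subspace of codimension $o(n)$. By interlacing, all but $o(n)$ of the $\lambda_j$ lie within $5\vartheta$ of $\{1,2\}$.

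Use \eqref{eq:poly} with $l=\lfloor tn/3\rfloor$ and with the product over these $o(n)$ exceptions. The degree is at most $tn$ for large $n$. On the spectrum, $|1-x/\lambda_j|\le\max\{1,2\nu/\mu_j\}$. So \eqref{eq:logsum} gives
\[
\|p(M_\BAS)\|_W\le e^{o(n)}(5\vartheta)^l .
\]
The upper limit of the quantity in the statement is thus at most $(5\vartheta)^{t/3}$, and we let $\vartheta\to0$.

For the last claim take $W=f$, with $1<a<1/\beta$ and $\gamma=1$, and a decomposition satisfying \eqref{eq:H}. Then $\log f\in L^\beta$, while $k_n(\varepsilon)\ge cn$ by Theorem~\ref{thm:lower}.
\end{proof}

\begin{example}[Full Toeplitz matrices with $a=2$]
Let
\[
f(\theta)=\exp\Bigl(-\frac1{2-2\cos\theta}\Bigr)\Bigl(1+\gamma\cos\theta\sum_{j\ge1}2^{-j^2}\cos(4^j\theta)\Bigr).
\]
Split the indices into two halves, with no overlap or a fixed overlap, and use any of the preconditioners of Section~\ref{sec:methods}. All but $O(n^{2/3})$ eigenvalues of $P_n^{-1}A_n$ lie within $e^{-c\log^2n}$ of $1$. For $\gamma=0$, $O(n^{2/3})$ iterations suffice. For every fixed $\gamma\in(0,1]$, however small, the worst-case count is $\Theta(n)$. Yet, by Remark~\ref{rem:compare}, the perturbation changes each eigenvalue of $M_\BAS$ only by a factor $1+O(\gamma)$, uniformly in $n$.
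\end{example}

\begin{remark}[Random right-hand sides]
A weaker lower bound holds for typical data. In the setting of Theorem~\ref{thm:lower}, let $F$ be a standard Gaussian vector and start from zero. The residual is $p(A_nP_\star^{-1})F$, and $A_nP_\star^{-1}$ is similar to $M_\star$. Let $\phi_x$ be its left eigenvectors at the nodes, of Euclidean norm $1$. Each $\phi_x(F)$ is standard normal. So, with probability $1-o(1)$,
\[
|\phi_{x_0}(F)|\ge1/\log n,\qquad\min_x|\phi_x(F)|\ge n^{-4},\qquad\|F\|_2\le2\sqrt n .
\]
By \eqref{eq:lagr}, the relative residual then stays above $1/(4\sqrt n\log n)$ for all $k$ in the range of Theorem~\ref{thm:lower}.
\end{remark}

\begin{remark}[Coarse spaces of fixed dimension]
Adding a real coarse space of fixed dimension $r_0$ replaces $M_\BAS$ with $M_\BAS+\Pi_0$, where $\Pi_0$ is an $A_n$-orthogonal projector of rank $r_0$. By interlacing, every closed interval that contains $r_0+1$ eigenvalues of $M_\BAS$ contains one of $M_\BAS+\Pi_0$. Divide each of the two families of nodes into consecutive groups of $r_0+1$, and pick one new eigenvalue in the convex hull of each group. The separations are preserved. So Theorem~\ref{thm:lower} also holds for this two-level method, with $c$ and $n_0$ depending on $r_0$.
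\end{remark}

\section{Conclusions}\label{sec:end}

The theorems of \cite{I,II} on symbols and clusters cannot be strengthened, under their own hypotheses, to a bound of $o(n)$ Krylov iterations. This is so even for real positive definite Toeplitz matrices with a smooth symbol that vanishes at one point. For PCG with additive Schwarz on Toeplitz sequences, Szeg\H o's condition $\log f\in L^1$ restores the $o(n)$ bound, and the exponent $1$ is optimal.

Our results are asymptotic and concern exact arithmetic. The matrices in the examples have condition number $e^{\Theta(m)}$, so there is no conflict with the moderate iteration counts reported in \cite{I} for zeros of finite order. Three questions remain open: the factor $\log n$ between the two bounds when $a\le1$, overlaps larger than those in \eqref{eq:H}, and the multiplicative and restricted methods with more than two subdomains.

\begin{thebibliography}{99}

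\bibitem{AL} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.

\bibitem{BG} N. M. Babayan and M. S. Ginovyan, Asymptotic behavior of the prediction error for stationary sequences, \emph{Probab. Surv.} 20 (2023), 664--721.

\bibitem{BK} B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, \emph{SIAM J. Numer. Anal.} 39 (2001), 300--329.

\bibitem{BM} P. E. Bj{\o}rstad and J. Mandel, On the spectra of sums of orthogonal projections with applications to parallel computing, \emph{BIT} 31 (1991), 76--88.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{CLS} E. Carson, J. Liesen and Z. Strako\v s, Towards understanding CG and GMRES through examples, arXiv:2211.00953.

\bibitem{Ch} M.-D. Choi, Almost commuting matrices need not be nearly commuting, \emph{Proc. Amer. Math. Soc.} 102 (1988), 529--533.

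\bibitem{EG} E. Efstathiou and M. J. Gander, Why restricted additive Schwarz converges faster than additive Schwarz, \emph{BIT} 43 (2003), 945--959.

\bibitem{GRS} C. Garoni, A. Rifqui and S. Serra-Capizzano, Analysis of block Jacobi/Gauss--Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations, arXiv:2608.15183.

\bibitem{GS} C. Garoni and S. Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vol. I, Springer, 2017.

\bibitem{GLH} C. Garoni and S. Serra-Capizzano, Block Jacobi/Gauss--Seidel preconditioning for GLT sequences, and GLH sequences, arXiv:2606.01888.

\bibitem{Gr} A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} 33 (1979), 181--194.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v s, Any nonincreasing convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 465--469.

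\bibitem{GrS} U. Grenander and G. Szeg\H o, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.

\bibitem{HL} M. B. Hastings and T. A. Loring, Almost commuting matrices, localized Wannier functions, and the quantum Hall effect, \emph{J. Math. Phys.} 51 (2010), 015214.

\bibitem{Ka} I. E. Kaporin, New convergence results and preconditioning strategies for the conjugate gradient method, \emph{Numer. Linear Algebra Appl.} 1 (1994), 179--210.

\bibitem{I} A. Rifqui, A. Ratnani and S. Serra-Capizzano, Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools -- part I: analysis of the preconditioners and numerical validation, arXiv:2602.04603.

\bibitem{II} A. Rifqui, A. Ratnani and S. Serra-Capizzano, Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools -- part II: analysis of the preconditioned matrix-sequences and numerical validation, arXiv:2612.31702.

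\bibitem{TW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\end{thebibliography}
\end{document}
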